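# Gaussian Level Crossings with Exactly Poisson Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ratio of the variance to the mean of a crossing count is widely used to separate regular from bursty crossings, with the value one as the Poisson benchmark. Rawat, Morone, Heeger and Martiniani recently computed this ratio for stationary Gaussian processes at an arbitrary level. We show how completely the diagnostic can fail, among processes whose correlation function is twice differentiable and tends to zero. We construct a Gaussian process whose number of zeros has variance exactly equal to its mean in every time window. Up to scaling it is the only one, and at a nonzero level no process has this property for total crossings. For upcrossings there is at most one such process at each level. It exists at all levels sufficiently close to the mean and at no level sufficiently far from it; intermediate levels remain open. In every case the third factorial moment differs from its Poisson value. Gaussian crossings can therefore match a Poisson process in two moments, but never in three.

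*Index Terms:* Level crossings, Gaussian processes, Fano factor, pair correlation, positive definite functions.

Threshold crossings of a Gaussian signal serve as a model for spike trains, for overloads of a structure, and for many other sequences of events. The Kac-Rice formula [1], [2] gives their mean rate. Their temporal organization is usually judged by comparing the variance of the count with its mean. Rawat *et al.* [3] expressed this variance, for every level and window length, as a single time integral. They used it to map sub-Poissonian and super-Poissonian regimes, proposed it for model selection, and named higher moments as a next step.

We ask whether that step is necessary for the most basic comparison, the one with a Poisson process. A long-time Fano factor of one is easy to obtain, because clustering at some lags can cancel repulsion at others. The formulae of [3] contain much more information, since they give the variance in all windows. Can this entire curve agree with the Poisson one? The crossings would then neither attract nor repel at any lag, although they come from one correlated, differentiable signal. We show that this does happen, and for total crossings we find all cases.

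The variance of the zero count was computed by Steinberg *et al.* [4], and its finiteness was characterized by Geman [5] and, at all levels, by Kratz and León [6]. Lachièze-Rey [7] and Assaf, Buckley and Feldheim [8] showed that it grows at least linearly, apart from the pure sinusoid, and [8] gives its order of growth under mild mixing. Poisson statistics are classical in the limit of high levels [9], [10]. Closest to our question is the work of Longuet-Higgins [11], who disproved a conjecture that a particular Gaussian process has exponential intervals between zeros. He also showed that a term $|t|^3$ in the correlation function produces clusters of arbitrarily many zeros, the mechanism we use for the third moment. These works start from a given correlation function. Here the crossing statistics are given, and the main difficulty is to show that a process producing them exists. We know of no earlier example with exactly Poisson pair correlation.

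Section I turns the question into a differential equation. Section II states the theorems and outlines their proofs, and Section III gives applications. Complete proofs are in the appendices.

## I. Description of the Problem

Let $X_t$ be a zero-mean stationary Gaussian process with continuous paths and correlation function $r$. After rescaling amplitude and time, the assumptions of [3] read

- $r\in C^2$, $r(0)=1$ and $r''(0)=-1$;
- $r(t)\to0$ as $t\to\infty$;
- $(1+r''(t))/t$ is integrable at $0$.

We call a positive definite function with these properties *admissible*. It satisfies $|r(t)|<1$ for $t\ne0$.

Let $N_u^\uparrow(T)$ and $N_u(T)$ count the upcrossings and all crossings of the level $u$ in $(0,T]$. A count is *Poisson to second order* if its variance equals its mean for every $T>0$.

### A. Variance and Pair Correlation

The mean rates are $\nu^\uparrow=e^{-u^2/2}/(2\pi)$ and $\nu=2\nu^\uparrow$. The second-order Rice formula [9], [3] states that

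$$\operatorname{Var}[N_u(T)]=\mathbb E[N_u(T)]+2\nu^2\int_0^T(T-t)\,(g(t)-1)\,dt. \tag{1}$$

Here $\nu^2g(t)$ is the density of $(X_0,X_t)$ at $(u,u)$ multiplied by $\mathbb E[\,|\dot X_0\dot X_t|\mid X_0=X_t=u]$. The same formula holds for upcrossings, with $\nu^\uparrow$, $g^\uparrow$ and the positive parts of the velocities. Both pair correlations are continuous for $t>0$. A count is therefore Poisson to second order exactly when its pair correlation is identically one.

### B. Reduced Variables

For $t>0$ define $b,w,s,z,v$ by

$$b=\sqrt{1-r^2},\qquad r'^2=b^2(1-w),\qquad r''=-r+w(r+s), \tag{2}$$

$$z=u^2\,\frac{1-r}{1+r},\qquad v=z\,\frac{1-w}{w}. \tag{3}$$

Given $X_0=X_t=u$, each velocity has variance $w$, and their correlation is $-s$. The spectral measure has no atoms, so this conditional law is nondegenerate: $0<w\le1$ and $|s|<1$. Wherever $r'\ne0$ we may use $r$ as the independent variable, and (2) gives

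$$\frac{dw}{dr}=-\frac{2sw}{b^2}. \tag{4}$$

Put

$$H(v,s)=\int_s^1\frac{(x-s)\,e^{-v/(1+x)}}{\sqrt{1-x^2}}\,dx,\qquad K(v,s)=H(v,s)+\frac\pi2(v+s).$$

Appendix A shows that

$$g^\uparrow=\frac wb\,e^{u^2r/(1+r)}H(v,s),\qquad g=\frac wb\,e^{u^2r/(1+r)}K(v,s). \tag{5}$$

These are the formulae of [3] in a form suited to inequalities. At $v=0$ the two kernels become

$$h(s)=\sqrt{1-s^2}-s\arccos s,\qquad k(s)=\sqrt{1-s^2}+s\arcsin s.$$

The function $h$ is convex and decreasing. The function $k$ is even and increasing on $[0,1]$, and

$$1<k(s)<(1-s^2)^{-1/2}\qquad(0<|s|<1), \tag{6}$$

because $\arcsin s<s/\sqrt{1-s^2}$ for $0<s<1$.

### C. Recovering a Process

Suppose that $w\in(0,1)$ and $s\in(-1,1)$ solve (4) on $0<r<1$, with $w=O(b)$ as $r\to1$ and $1-w=O(r^2)$ as $r\to0$. Then

$$|t|=\int_{r(t)}^1\frac{d\rho}{\sqrt{(1-\rho^2)(1-w(\rho))}} \tag{7}$$

defines an even $C^2$ function that decreases to zero and satisfies (2) and $1+r''=O(|t|)$. It is admissible provided it is positive definite.

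For this we use Pólya's criterion [12]: an even continuous function that is convex on $(0,\infty)$ and tends to zero is positive definite. A bounded $C^2$ function $f$ is the convolution of $f-c^2f''$ with $e^{-|t|/c}/(2c)$. This gives the following test.

**(P)** *If $f$ is even, bounded and $C^2$, and for some $c>0$ the function $f-c^2f''$ is convex on $(0,\infty)$ and tends to zero, then $f$ is positive definite.*

## II. Main Result

**Theorem II.1 (total crossings).** *Let $r$ be admissible and $u\in\mathbb R$. Then $N_u$ is Poisson to second order if and only if $u=0$ and $r=r_*$. Here $r_*$ is given by (7) with $w=b/k(s)$, where $s(r)$ is the unique solution of*

$$\frac{ds}{dr}=\frac{k(s)}{\arcsin s}\,\frac{2s-r}{1-r^2}\quad(0<r<1),\qquad s(1^-)=\frac12. \tag{8}$$

*The function $r_*$ is admissible, positive and decreasing, and it decays exponentially. At the origin,*

$$r_*(t)=1-\frac{t^2}{2}+\frac{3|t|^3}{6\sqrt3+\pi}+o(|t|^3).$$

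*Proof sketch.* At $u=0$, the condition $g\equiv1$ and (4) give (8). A trapping region supplies a global solution, which has no free parameter. We prove that it is positive definite by applying (P) to $\sqrt{r_*}$ (Appendix B). For $u\neq0$ the equation $g=1$ has up to two solutions $s$. A decaying correlation function must end on the lower branch. Followed backward in time, it cannot leave that branch or turn around, so it never reaches $r(0)=1$ (Appendix C).

Upcrossings behave differently, because the phenomenon persists away from the mean level.

**Theorem II.2 (upcrossings; see Appendix D for proof).** *There are constants $0<u_0<u_1<\infty$ with the following properties.*

1. *For each $u$, at most one admissible $r$ makes $N_u^\uparrow$ Poisson to second order. Any such $r$ is positive and strictly decreasing on $(0,\infty)$.*
2. *Such an $r$ exists when $|u|\le u_0$. For $u=0$ it satisfies $r(t)\sim6\pi/t^2$ as $t\to\infty$.*
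3. *No such $r$ exists when $|u|\ge u_1$.*

The agreement with a Poisson process cannot be extended by one more moment.

**Theorem II.3 (see Appendix A for proof).** *Let $r$ be admissible and $u\in\mathbb R$, and let $N$ be $N_u$ or $N_u^\uparrow$. If $N$ is Poisson to second order, there is $c>0$ such that*

$$\mathbb E\big[N(T)(N(T)-1)(N(T)-2)\big]\ge cT^2$$

*for all small $T$. The Poisson value is of order $T^3$, so $N$ cannot share its first three moments with a Poisson process in all windows.*

## III. Applications

### A. Limits of Second-Order Diagnostics

In the examples above, counts in disjoint intervals are uncorrelated, and the power spectrum of the centered crossing train is flat. Every polynomial of degree at most two in the counts has the same expectation as for a Poisson process of equal rate. Exact knowledge of the mean and variance at the given level, in every window, therefore cannot separate these threshold models from a Poisson model. By Theorem II.3, adding the third moment always does.

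### B. Prescribing the Variance Curve

The zero-level upcrossing example can be deformed in any smooth, compactly supported direction.

**Corollary III.1 (see Appendix D for proof).** *Let $\psi$ be smooth with compact support in $(0,\infty)$. For every sufficiently small $|\varepsilon|$ there is an admissible $r$ with*

$$\operatorname{Var}[N_0^\uparrow(T)]=\mathbb E[N_0^\uparrow(T)]+\varepsilon\psi(T)\qquad\text{for all }T>0.$$

A single process can thus alternate between sub-Poissonian and super-Poissonian counts on any prescribed finite list of disjoint closed ranges of positive window lengths.

### C. Comparison with the Damped Oscillator

The oscillator of [3], with unit frequency and variance, has $r(t)=1-t^2/2+\zeta|t|^3/3+O(t^4)$. By Lemma A.1, a Poisson variance at $u=0$ would require $\zeta=9/(6\sqrt3+\pi)\approx0.665$ for total crossings and $\zeta=9/(6\sqrt3-2\pi)\approx2.19$ for upcrossings. Neither value gives an example. The first correlation function changes sign, and the second decays exponentially rather than like $t^{-2}$.

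## IV. Discussion

The exact variance formulae of [3] can be read as differential equations for the correlation function. Read this way, they show that the Poisson variance curve is attained inside the Gaussian class. For total crossings the classification is complete: there is one process and one level.

For upcrossings we have not computed $u_0$ or $u_1$, and we do not know whether the levels that admit an example form an interval. At each level, Appendix D reduces existence to whether the solution of one initial value problem yields an admissible function.

## Appendix A. The Pair Correlation and Short Lags

In the appendices, primes denote time derivatives and subscripted variables denote partial derivatives.

### A. Derivation of (5)

By Gaussian regression, given $X_0=X_t=u$ we can write $(\dot X_0,\dot X_t)=\sqrt w\,(A_1,-A_2)$. The variables $A_1,A_2$ are Gaussian with unit variance, correlation $s$, and common mean $\mu=-ur'/((1+r)\sqrt w)$. Note that $\mu^2=v$.

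Price's identity [13] says that differentiating $\mathbb E[f_1(A_1)f_2(A_2)]$ in $s$ differentiates both $f_1$ and $f_2$. Hence the second $s$-derivative of $\mathbb E[A_1^+A_2^-]$ is the density of $(A_1,A_2)$ at the origin, namely
$$\frac{e^{-v/(1+s)}}{2\pi\sqrt{1-s^2}}.$$
The expectation and its first derivative vanish at $s=1$. Integrating twice, and using $|A_1A_2|=A_1A_2+2A_1^+A_2^-+2A_1^-A_2^+$, we get

$$H=2\pi\,\mathbb E[A_1^+A_2^-],\qquad K=\frac\pi2\,\mathbb E|A_1A_2|. \tag{A.1}$$

The density of $(X_0,X_t)$ at $(u,u)$ is $e^{-u^2/(1+r)}/(2\pi b)$, and (5) follows.

### B. The Forced Cubic Term

**Lemma A.1.** *Let $r$ be admissible. Suppose $g^\uparrow\equiv1$ and put $M=H$, or suppose $g\equiv1$ and put $M=K$. Then, as $t\downarrow0$,*

$$s\to\frac12,\qquad 1+r''(t)\sim\lambda t,\qquad \lambda=\frac{3e^{-u^2/2}}{2M(0,1/2)}.$$

*Proof.* We have $b\sim t$, $M\le C(1+v)$ and $wv\le z=O(b^2)$. So (5) forces $w\ge cb$, and then $v=O(b)$. Put $\ell=\log(w/b)$ and $x=\frac12\log\frac{1-r}{1+r}$, which tends to $-\infty$. By (4) and (5),

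$$\frac{d\ell}{dx}=2s-r,\qquad e^{-\ell}=e^{u^2/2}M(0,s)+o(1). \tag{A.2}$$

If $\liminf s>1/2$, the first relation gives $\ell\to-\infty$. If $\limsup s<1/2$, it gives $\ell\to+\infty$. Both contradict the second relation.

Therefore, if $s\not\to1/2$, then $s$ traverses some closed interval in $(0,1)\setminus\{1/2\}$ infinitely often in both directions. By the first relation, $\ell$ changes with the same sign during all traversals close enough to $t=0$. By the second, opposite traversals change $\ell$ with opposite signs, since $M(0,\cdot)$ is strictly monotone on $(0,1)$. Hence $s\to1/2$.

Now (A.2) gives the limit of $w/b$, and (2) gives $1+r''\sim3w/2$. ∎

### C. Proof of Theorem II.3

Put $\delta=T/5$ and $\xi_j=\delta^{-3/2}(X_{j\delta}-u)$ for $0\le j\le5$. By Lemma A.1, the covariance of
$$\delta^{-1/2}(\dot X_{\delta x}-\dot X_0),\qquad 0\le x\le5,$$
converges boundedly to that of a Brownian motion with variance rate $2\lambda$. Its covariances with $X_0$ and $\dot X_0$ are $O(\delta^{1/2})$.

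Consider the centered Gaussian vector

$$\Big(u+\delta^{3/2}\xi_0,\ \ \delta^{1/2}(\xi_1-\xi_0),\ \ (\xi_{j+1}-2\xi_j+\xi_{j-1})_{j=1}^4\Big).$$

Its limit consists of two standard normal variables and four second differences of integrated Brownian motion, with these three blocks independent. The limiting covariance is nonsingular, so for small $\delta$ the density is uniformly bounded below on each compact set.

The map from $\xi$ to this vector has Jacobian $\delta^2$. Thus, with probability at least $c\delta^2$, we have $(-1)^{j+1}\xi_j\in[1,2]$ for all $j$. On this event $N_u(T)\ge N_u^\uparrow(T)\ge3$. ∎

## Appendix B. Total Crossings of the Zero Level

Here $g\equiv1$ means $wk(s)=b$. Put $n=k(s)/\arcsin s$ and $\eta=n-1/s$. We will use

$$0\le\eta\le s,\qquad \frac{d\eta}{ds}\le1\qquad(0<s\le1/2). \tag{B.1}$$

To check this, write $s=\sin\varphi$. The function $k\sin\varphi-\varphi$ vanishes at $0$ and has derivative $\sin\varphi\,(2\varphi\cos\varphi-\sin\varphi)\ge0$, so $\eta\ge0$. Also $\eta(0^+)=0$ and
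$$\frac{d\eta}{ds}=\Big(1-\frac{\tan\varphi}{\varphi}\Big)+\Big(\cot^2\varphi-\frac1{\varphi^2}\Big)+1\le1.$$

### A. Existence and Uniqueness of the Candidate

Where $s>0$, differentiating $wk=b$ and using (4) gives $p:=ds/dr=n(2s-r)/b^2$, which is (8). Consider the region

$$\frac r2\le s\le\frac r{1+r}. \tag{B.2}$$

On its lower boundary $p=0<1/2$. On its upper boundary $p\ge1/(1+r)>1/(1+r)^2$. Solutions therefore stay in the region as $r$ decreases.

Start solutions in the region at points $r_j\uparrow1$, and pass to a subsequence whose values at $r=1/2$ converge. The limit solves (8) on $(0,1)$ and satisfies (B.2). The function $w=b/k(s)$ solves (4), and (6) gives

$$b^2\le w\le b. \tag{B.3}$$

So (7) defines a function $r_*$ for which the expression for $g$ in (5) equals one.

For uniqueness, Lemma A.1 shows that any admissible solution obeys (8) near $r=1$. For two solutions $s_1,s_2$, the difference $D=\log k(s_1)-\log k(s_2)$ satisfies $dD/dr=2(s_1-s_2)/b^2$. Thus $|D|$ is nondecreasing in $r$. It tends to $0$ as $r\to1$, so $D=0$.

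The two correlation functions therefore agree for small $t$. While $s>0$, the relation $wk(s)=b$ is a smooth second-order differential equation for $r(t)$. Since $s>0$ along $r_*$, they agree for all $t$.

### B. Positive Definiteness

Let $r=r_*$, $y=-r'/r$, $L=y'$ and $q=s/r\in[\frac12,\frac1{1+r}]$. By (2) and (B.3), $b^2/2\le y^2\le1$. From (2), (4) and (8),

$$J:=r^2L=1-w(1+rs),\qquad \frac{dJ}{dr}=\frac{wrU}{b^2},$$

where

$$U=\frac{(1-q)^2}{q}+2s^2+rs-(2s-r)\eta .$$

*Step 1: $0<U\le\frac12+r^2$.* Positivity follows from $(2s-r)\eta\le s^2$. For the upper bound, drop the last term. What remains is convex in $q$ and equals $\frac12+r^2$ at $q=\frac12$. At $q=1/(1+r)$ it equals

$$\frac{r^2(4+2r)}{(1+r)^2}=\frac12+r^2-\frac{(1-r)^2(\frac12+2r+r^2)}{(1+r)^2}.$$

Since $J\to0$ as $r\to0$, we also get $J>0$. Together with (B.3), this gives $0<L\le1$ and $L\ge J\ge1-\frac32b$.

*Step 2: $U/k$ increases with $r$.* The inequality $q(1+r)\le1$ is equivalent to $(2s-r)/(sb^2)\le q$. Since $ns\le1+s^2$, we obtain $0\le p\le q(1+s^2)$, and so $dq/dr\le q^2s$.

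The first term of $U$ therefore has derivative at least $-(1-q^2)s\ge-\frac34s$. By (B.1), the other terms have total derivative at least $s+2rp$. Using $U\le\frac32$ and $1/n\le s$,

$$k\,\frac{d}{dr}\frac Uk=\frac{dU}{dr}-\frac{Up}{n}\ge\frac s4+2rp-\frac32sp>0.$$

*Step 3: convexity.* Put $Z=-J'/r^2=(U/k)(y/b)$, so that $L'=2yL-Z$. Direct differentiation gives $(y/b)'=bL-rs/k$. As $r$ decreases in time, Step 2 yields

$$Z'\le U\Big(wL-\frac{rs}{k^2}\Big).$$

Let $\kappa=\sqrt r$ and $\Pi=\kappa-4\kappa''=\kappa(1-y^2+2L)$. Then $\Pi\to0$ at infinity. We have

$$\frac{\kappa''}{\kappa}=\frac{y^2}4-\frac L2,\qquad \frac{\kappa''''}{\kappa}=-\frac{L''}2+yL'+\frac34L^2-\frac34y^2L+\frac{y^4}{16}.$$

Substituting $L''-2yL'=2L^2-Z'$ gives

$$\begin{aligned}\frac{\Pi''}{\kappa}&=\frac{y^2(1-y^2)}4+L^2+3y^2L-\frac L2-2Z'\\&\ge L^2+\frac{3b^2-1}{2}L-2U\Big(wL-\frac{rs}{k^2}\Big).\end{aligned}$$

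The last expression is affine in $U$, so it suffices to check the two ends of the range in Step 1.

At $U=0$ it is at least $\frac L2(1-3b+3b^2)>0$.

At $U=\frac12+r^2$, put $\rho=r^2$ and use $w\le1-\rho/2$ and $s/k^2\ge s(1-s^2)\ge\frac r2(1-\frac\rho4)$. The expression is then at least

$$L^2-\rho(3-\rho)L+\tfrac18\rho(1+2\rho)(4-\rho).$$

The discriminant of this quadratic is

$$-\rho\Big(2-\tfrac{11}2\rho+5\rho^2-\rho^3\Big)\le-\rho\Big(2-\tfrac{11}2\rho+4\rho^2\Big)<0.$$

Hence $\Pi''>0$. By (P), $\kappa$ is positive definite, and so is $r_*=\kappa^2$.

Exponential decay follows from $y^2\ge b^2/2$, and the expansion at the origin from Lemma A.1. This proves Theorem II.1 for $u=0$.

## Appendix C. Total Crossings of a Nonzero Level

Suppose that $u\ne0$, $r$ is admissible, and $g\equiv1$. We derive a contradiction, using the properties of $K$ in Lemma E.1.

*Step 1: a relation at points where $K_s=0$.* Suppose $K_s=0$ and $r'\ne0$ at some lag. At nearby lags, minimize the expression for $g$ in (5) over $s$, keeping $r$ and $w$ at their actual values. Since $K_{ss}>0$, the minimum is a $C^1$ function of $t$. It is at most one, with equality at the given lag.

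Hence the derivative of $\log g$, with $s$ held fixed, vanishes there. From (3) and (4) we have $-b^2\,dv/dr=2v-2s(z+v)$. With $\theta=K_v/K$, the vanishing derivative reads

$$-r=z(1+2\theta s)-2s(1-\theta v)-2\theta v. \tag{C.1}$$

*Step 2: the final approach to zero.* Since $r\to0$ and $r''$ is uniformly continuous, $r'$ and $r''$ also tend to zero. Let $t_*$ be the first lag at which $r=r'=0$, or $t_*=\infty$ if there is none. If $t_*$ is finite, then $g(t_*)=1$ gives $s(t_*)=0$. In both cases
$$(r,w,v,s)\to(0,1,0,0)\qquad\text{as }t\uparrow t_*.$$

Just before $t_*$, (C.1) is impossible, because its right side tends to $u^2$. So $K_s\ne0$ there whenever $r'\ne0$.

At a critical point just before $t_*$, we have $w=1$, $v=0$ and $r\ne0$. Then $k(s)=be^{-u^2r/(1+r)}\ne1$. Thus $K_s=\arcsin s\ne0$, and $r''=s$ has the sign of $K_s$.

It follows that $K_s$ has constant sign near $t_*$, and all critical points there are strict extrema of one type. Hence $r'\neq0$ just before $t_*$.

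Since $r''\to0$, integration gives $r'^2=o(|r|)$, and so $1-w$ and $v$ are $o(|r|)$. The equation $g=1$ now yields $s^2\sim-2u^2r$. Therefore $r<0$, $r'>0$, and $s$ has constant sign. Because $w\to1$ from below, (4) forces $s<0$. Consequently $s<r$ and $K_s=\arcsin s+O(v)<0$. Finally,

$$\frac{d}{dr}\log\frac w{b^2}=\frac{2(r-s)}{b^2} \tag{C.2}$$

shows that $w<b^2$ just before $t_*$.

*Step 3: continuation backward.* Let $(t_0,t_*)$ be the maximal interval on which $w<b^2$ and $K_s<0$. On it $r'$ cannot vanish, so $r'>0$ and $r<0$. Hence $t_0>0$.

At $t_0$ we have $r=-a$ with $0<a<1$, and $w\le b^2$, $r'>0$, $K_s\le0$. Lemma E.1(a) gives $s\le0$ and $v<\frac12$. Put $v_1=za^2/b^2$. The equation $g(t_0)=1$ reads

$$\frac wb\,K(v,s)=e^{za/(1+a)}=e^{v_1(1-a)/a}. \tag{C.3}$$

By maximality, one of the following cases occurs at $t_0$.

*Case 1: $w=b^2$.* Then $v=v_1$. Equation (C.3) and Lemma E.1(c) give $K(v,s)>K(v,-a)$. Since $K(v,\cdot)$ is nonincreasing on $(-1,s]$, we get $s<-a=r$. By (C.2), $w>b^2$ just after $t_0$, a contradiction.

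*Case 2: $K_s=0$ and $z\le1$.* By Lemma E.1(b),
$$wK\le w(1+v)=w+z(1-w)\le b^2(1+v_1).$$
Also $w(1+v)\le\frac32b^2$. The left side of (C.3) is thus at most $b(1+\min\{v_1,\frac12\})$. By Lemma E.1(c), this is smaller than the right side.

*Case 3: $K_s=0$ and $z>1$.* Lemma E.1(b) gives $2\theta|s|\le1$ and $\theta(1+v)\le1$. So (C.1) implies

$$a\ge1-2s\big(1-\theta(1+v)\big)-2\theta v\ge\frac{1-v}{1+v}>\frac13.$$

Moreover $b^2\ge w=z/(z+v)>\frac23$. Then (C.3) gives

$$\frac{3z}{2z+1}\ge\frac{z(1+v)}{z+v}\ge wK\ge\sqrt{\tfrac23}\,e^{z/4}\ge\sqrt{\tfrac23}\,e^{1/4}\,\frac{z+3}4>0.26\,(z+3).$$

This is impossible, since $(z+3)(2z+1)/z\ge7+2\sqrt6>3/0.26$.

Every case is contradictory, which completes the proof of Theorem II.1. ∎

## Appendix D. Upcrossings

### A. Uniqueness at Every Level

Since $H_s<0$, the equation $g^\uparrow=1$ determines $s=S(r,w,u^2)$ uniquely. The function $S$ is smooth near each point where it is defined; note that $H$ extends smoothly to $v<0$. By (2), $r''$ is then a smooth function of $(r,r'^2)$.

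If $r'(t_0)=0$ for some $t_0>0$, uniqueness for this differential equation gives $r(t_0+t)=r(t_0-t)$. Then $r(2t_0)=1$, which is impossible. So $r$ decreases strictly to zero.

As $r'\to0$ at infinity, $w(r)$ solves the regular initial value problem

$$\frac{dw}{dr}=-\frac{2wS(r,w,u^2)}{1-r^2},\qquad w(0)=1. \tag{D.1}$$

This determines $w$, and (7) determines $r$. Part 1 of Theorem II.2 follows.

### B. Existence at the Zero Level

In this appendix put $\vartheta=\arccos s$, $n=h/\vartheta$ and $d=r-2s$. For $u=0$ we have $w=b/h$, and (D.1) becomes

$$\frac{ds}{dr}=\frac{nd}{b^2},\qquad s(0)=0.$$

Near $r=0$ we have $s\sim r^2/\pi$ and $1-w\sim2r^3/(3\pi)$. The solution stays in $0<s<r/2$, because its slope is positive on $s=0$ and zero on $s=r/2$. It increases to $1/2$ as $r\to1$, since otherwise its derivative would not be integrable. Thus (7) applies and gives $r\sim6\pi/t^2$.

*Step 1: $rs/h>1-w$.* The difference $Q=rs/h-(1-w)$ is positive for small $r$, and

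$$hb^2\,\frac{dQ}{dr}=rd\,\frac{\sin\vartheta}{\vartheta}-sb(2-b).$$

At a zero of $Q$ we have $b=h-rs\le1-(1.3+r)s$, by convexity of $h$ and $h(\frac12)<0.35$. Hence
$$rd=(1+b)(1-b)-2rs\ge s\,(0.3+2.3b).$$
Now $\sin\vartheta/\vartheta>\frac58$, and $\frac58(0.3+2.3b)-b(2-b)=b^2-\frac9{16}b+\frac3{16}>0$. So $dQ/dr>0$ at any zero, and $Q$ has no first zero.

*Step 2: $\Pi=r-r''$ satisfies $\Pi''>0$.* From (2),

$$-\Pi'=\sqrt{1-w}\;B,\qquad B=2b-\frac{b^2}h-\frac d\vartheta+\frac{2s(r+s)}h,$$

$$\Pi''=(1-w)\,\Theta,\qquad \Theta=b\,\frac{dB}{dr}+\frac{Bs}{h(1-w)}.$$

We show that $\Theta>0$ wherever $B>0$. This suffices: $B=1$ at $r=0$, and $\sqrt{1-w}\,B$ then increases with $r$, so $B$ never vanishes.

Regarding $B$ as a function of $(r,s)$, and using $d<2\vartheta\sin\vartheta$, we have

$$B_r=-\frac{2r}b+\frac{2r+2s}h-\frac1\vartheta,\qquad B_s\ge-\frac{b^2\vartheta}{h^2}+\frac{2r}h.$$

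Put $\delta=d/(r\vartheta)$. Since $d\le r(1-s)$ and $\vartheta\ge\frac\pi2(1-s)$, we have $0<\delta\le2/\pi$. The two derivatives give

$$b\,\frac{dB}{dr}\ge-2r+w(r+4s-n)+\frac{2r^2\delta}b.$$

Applying Step 1 twice,
$$\frac{Bs}{h(1-w)}\ge\frac Br\ge\frac br-\delta+\frac{2s}h\ge\frac br-\delta+2r(1-w).$$
Therefore

$$\Theta\ge w(4s-r-n)+\frac br+\delta\Big(\frac{2r^2}b-1\Big). \tag{D.2}$$

The right side is affine in $w$. At $w=0$ it is positive, because either $2r^2\ge b$ or $b/r>1>\delta$.

For $w=1$, Step 1 gives $b\ge h-rs\ge1-\frac\pi2s-s$. The Cusa-Huygens inequality $\sin\vartheta/\vartheta\le(2+\cos\vartheta)/3$ gives $n\le\frac23(1-s)$. Hence $b+2s-n\ge\frac13$. Using also $d\le\frac\pi2r\delta$, the right side of (D.2) is at least

$$\frac13+\frac{b(1-r)}r+\delta\Big(\frac{2r^2}b-1-\frac{\pi r}2\Big).$$

This is positive at $\delta=0$. At $\delta=2/\pi$ it exceeds $f(r)-r-\frac13$, where
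$$f(r)=\frac{b(1-r)}r+\frac{5r^2}{4b}.$$
Finally, $f(r)>r+\frac13$ in each of three ranges.

- For $r\le\frac12$, the first term is at least $\sqrt3/2>\frac56$.
- For $\frac12\le r\le\frac23$, we have $f\ge\sqrt{5r(1-r)}>1$.
- For $r\ge\frac23$, use $b/r\ge2-r/b$ and then $r/b\ge\frac43r$. This gives $f-r-\frac13\ge3r^2-\frac{13}3r+\frac53>0$.

Thus $\Pi''>0$. Since $\Pi\to0$, (P) shows that $r$ is admissible.

### C. Existence at Small Levels

Fix $r_1<1$. For small $u$, the solution of (D.1) exists on $[0,r_1]$ and depends smoothly on $(r,u^2)$. The inequalities $w<1$ and $\Pi''>0$ persist on any fixed compact subinterval of $(0,1)$. It remains to treat the two ends uniformly in small $u$.

*Near $r=0$.* Let $R(r)=b^2(1-w)$, so that $r'^2=R$. From (5) and (D.1),
$$R(0)=R_r(0)=0,\qquad R_{rr}(0)=4u^2/\pi,$$
and $R_{rrr}(0)=4/\pi$ when $u=0$. For all small $u$ and small $r>0$, it follows that $R_{rr}$ is positive and small, and $0<R\le rR_r$. Hence

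$$\Pi''=\tfrac12R_r-\tfrac14R_rR_{rr}-\tfrac12RR_{rrr}>0.$$

*Near $r=1$.* Use $(b,s)$ as coordinates and write $w=bW$. The equation $g^\uparrow=1$ becomes

$$W\,e^{u^2r/(1+r)}\,H\!\Big(\frac{u^2b(1-bW)}{(1+r)^2W},\,s\Big)=1.$$

It defines $W$ as a smooth function of $(b,s,u^2)$ near $(0,\frac12,0)$, equal to $e^{-u^2/2}/h(s)$ at $b=0$. Equation (4) takes the form

$$b\,\frac{ds}{db}=\Xi(b,s,u^2)=n(s)(2s-1)+O(b),$$

with $\Xi$ smooth. Since $2n(\frac12)=3\sqrt3/\pi-1\approx0.654$, we can choose a small $\epsilon$ such that $\frac12<2n<\frac34$ on $[\frac12-\epsilon,\frac12]$. For large $C$, consider the wedge

$$\mathcal W=\{(b,s):\ 0<Cb\le\tfrac12-s\le\epsilon\}.$$

On the side $\frac12-s=\epsilon$ we have $\Xi<0$. On the side $\frac12-s=Cb$,
$$b\,\frac{d}{db}\,\frac{\frac12-s}{b}\le-\frac C4+O(1)<0.$$
So solutions remain in $\mathcal W$ as $b$ decreases to zero.

Write $\Pi=2r-bM$ with $M=W(r+s)$. Since $b'=r\sqrt{1-bW}$,

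$$-\Pi'=b'\,\Big(\frac{2b}r+M+bM_b+M_s\Xi\Big)=:G(b,s,u^2)$$

is smooth. At $(0,\frac12,0)$ we have $G_s=M_s(1+2n)>0$. On $\mathcal W$ we have $-\Xi/b\ge C/2-O(1)$. Taking $\epsilon$ small and then $C$ large, we obtain

$$\Pi''=-b'\,(G_b+G_s\Xi/b)>0\quad\text{on }\mathcal W,$$

uniformly for small $u$.

The solution for $u=0$ enters the interior of $\mathcal W$. Indeed, $d$ has $r$-derivative $1-2nd/b^2$, and $2n/r\le\frac34$ near $r=1$. So $d/b^{3/4}$ increases there, and $\frac12-s\ge d/2\ge cb^{3/4}$.

Choose $r_1$ at which this solution lies in the interior of $\mathcal W$. For small $u$, the solution of (D.1) lies there too. It then continues to $r=1$ with $w=O(b)$ and $\Pi''>0$. Now (7) and (P) prove part 2 of Theorem II.2.

### D. Nonexistence at High Levels

Suppose solutions exist along a sequence $|u|\to\infty$. Each is decreasing, by Section D-A. Put $\tau=(1-r)/(1+r)$ and $\omega=w/\tau$. Then $\omega=1$ at $r=0$, and

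$$\frac{d\log\omega}{dr}=\frac{2(1-s)}{b^2}>0,\qquad v=u^2\Big(\frac1\omega-\tau\Big)\le u^2.$$

Fix $0<\eta<\frac14$. Suppose that at some point $r\le\frac12$, $\log\omega\ge3\eta$ and $s\le1-2\eta$. Restricting the integral for $H$ to $[1-\eta,1]$ gives $H\ge\eta^2e^{-v/(2-\eta)}$. As $w/b\ge\frac13$,

$$g^\uparrow\ge\frac{\eta^2}3\exp\Big(\frac{u^2}2\Big(1-\frac1\omega-\eta\Big)\Big)\ge\frac{\eta^2}3e^{\eta u^2/2},$$

which exceeds one for large $|u|$.

So for large $|u|$, on $0\le r\le\frac12$, we have $1-s<2\eta$ wherever $\log\omega\ge3\eta$. Integration gives $\log\omega\le6\eta$. As $\eta$ is arbitrary,

$$r'^2=b^2(1-\omega\tau)\to2r(1-r)\quad\text{uniformly for }0\le r\le\tfrac12. \tag{D.3}$$

We show that this contradicts positive definiteness. Put $D(t)=1-r''(t)=\frac12\mathbb E[(\dot X_t+\dot X_0)^2]$. Stationarity and the triangle inequality give

$$D(t+x_2-x_1)\le3\big(D(t)+D(x_1)+D(x_2)\big). \tag{D.4}$$

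Let $t_1<t_2$ be the lags at which $r=\sin^2(a/\sqrt2)$ for $a=0.11$ and $a=0.01$. By (D.3), $\ell:=t_2-t_1\to0.1$, $\limsup|r'(t_2)|\le0.01$, and

$$I:=\int_{t_1}^{t_2}D\,dt\to\int_{0.01}^{0.11}\big(1-\cos(\sqrt2\,a)\big)\,da<0.0005.$$

Choose $x_1$ in the first third of $[t_1,t_2]$ and $x_2$ in the last third, with $D(x_i)\le3I/\ell$. The translate of $[t_1,t_2]$ by $x_2-x_1$ contains $[t_2,t_2+\ell/3]$. So (D.4) gives, for large $|u|$,
$$\int_{t_2}^{t_2+\ell/3}D\,dt\le21I<0.011.$$
Since $r'<0$, the same integral is at least $\ell/3-|r'(t_2)|>0.02$. This contradiction proves part 3 of Theorem II.2. ∎

### E. Proof of Corollary III.1

By (1), we need $g^\uparrow=1+2\pi^2\varepsilon\psi''$ at $u=0$. Let $r_0$ be the correlation function of Section D-B. Choose $(t_1,t_2)$ containing the support of $\psi$, with $t_1$ so small that the trajectory of $r_0$ is in the interior of $\mathcal W$ at time $t_1$.

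For a small shift $\sigma$, set $r(t)=r_0(t+\sigma)$ for $t\ge t_2$ and solve the perturbed equation backward. By smooth dependence, for small $(\sigma,\varepsilon)$ we have $r'<0$ and $\Pi''>0$ on $[t_1,t_2]$, and the trajectory is in $\mathcal W$ at $t_1$.

For $t<t_1$ the equation is unperturbed. The trajectory stays in $\mathcal W$ and reaches $r=1$ at a time $t_0(\sigma,\varepsilon)$. This time is continuous in the parameters, because $b'$ is bounded below on $\mathcal W$, and $t_0(\sigma,0)=-\sigma$.

For small $|\varepsilon|$, the intermediate value theorem gives a shift with $t_0=0$. The resulting function has $\Pi''>0$ on $(0,\infty)$, so its even extension is admissible by (P). ∎

## Appendix E. An Additional Lemma

**Lemma E.1.** *For $v\ge0$ and $|s|<1$, the function $K$ is convex in each variable and $K_{ss}>0$. Moreover:*

(a) *If $K_s\le0$, then $s\le0$ and $v<\frac12$.*

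(b) *If $K_s=0$, then $1\le K\le1+v$ and $0<K_v/K\le\min\{\sqrt{1-s^2},\,1/(1+v)\}$.*

(c) *For $0<a<1$ and $0\le v\le\frac12$,*
$$\sqrt{1-a^2}\,\max\{K(v,-a),\,1+v\}<1+v\,\frac{1-a}a.$$

*Proof.* Differentiating the integral for $H$ gives the convexity statements. It also shows that $K_s$ increases in both variables, that $K_s(0,s)=\arcsin s$, and that

$$0<K_v-K_s=(1+s)\int_s^1\frac{e^{-v/(1+x)}\,dx}{(1+x)\sqrt{1-x^2}}\le e^{-v/2}\sqrt{1-s^2}. \tag{E.1}$$

Below, $\xi$ is a standard normal variable.

(a) The first claim follows from $K_s\ge\arcsin s$. By (A.1), $K_s=\frac\pi2\mathbb E[\operatorname{sgn}(A_1A_2)]$. Its limit at $s=-1$ is $\frac\pi2\big(2\,\mathbb P(\xi^2<v)-1\big)$, which is positive for $v\ge\frac12$.

(b) For $0\le\tilde v\le v$, the minimum of $K(\tilde v,\cdot)$ is attained in $[s,0]$. It equals one at $\tilde v=0$, and by (E.1) its derivative in $\tilde v$ lies in $(0,1]$. Hence $1\le K\le1+v$, and (E.1) gives $0<K_v/K\le\sqrt{1-s^2}$.

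Gaussian integration by parts in $A_1$, applied to (A.1), gives

$$K=vK_v+sK_s+\sqrt{\pi/2}\;e^{-v/2}\,\mathbb E\big[|A_2|\,\big|\,A_1=0\big].$$

The conditional variance of $A_2$ is $1-s^2$, so the last term is at least $e^{-v/2}\sqrt{1-s^2}$. When $K_s=0$, (E.1) then yields $K\ge(1+v)K_v$.

(c) The left side is convex in $v$ and the right side is affine, so we check the endpoints. At $v=0$ the claim is (6).

At $v=\frac12$, the bound $\mathbb E|\mu+\xi|\le\sqrt{2/\pi}\,(1+\mu^2/2)$ gives $K(\frac12,0)\le\frac{25}{16}<\frac\pi2$. Bounding the normal density by $0.4$ gives

$$K(\tfrac12,-1)=\frac\pi2\,\mathbb E|\xi^2-\tfrac12|\le\frac\pi2\Big(\frac12+0.8\int(\tfrac12-x^2)^+dx\Big)<\frac\pi2.$$

By convexity in $s$, the maximum in (c) is at most $\pi/2$. It remains to verify $\pi^2a^2(1-a)<1+a$. For $a\le\frac12$ this follows from $a(1-a)\le\frac14$. For $a\ge\frac12$ it follows from $a^2(1-a)\le\frac4{27}$. ∎
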